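# On the I/O Complexity of Black-Box CYK Computations on Unambiguous Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearly tight Input/Output (I/O) bounds are proved for the Cocke-Younger-Kasami (CYK) recurrence on *unambiguous instances*. In such an instance no span splits in two ways for the same right-hand side, and no table entry has two derivations. The operation that combines two entries, and that may reject them, is given as an oracle.

Consider input length $n$, block size $B$, and a cache of $M$ words of $s$ bits, where $n\le M\le n^{3/2-\varepsilon}$ and $\log n\le s\le\log^2 n$. For one fixed grammar, every bounded-error randomized algorithm either makes more than $\min\{2^s,n^{c\log n}\}$ oracle calls, with $c=c(\varepsilon)>0$, or executes at least $n^{3-\varepsilon}/(MB)$ I/O operations. The algorithm need not follow a pebbling and may encode its data in any way.

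Upper bounds, valid for every fixed grammar with a suitable constant $C$, show that the three exponents are best possible. With $O(n^2\log n)$ calls, $O(n^3\log n/(MB))$ I/O operations suffice for $\max\{Cn,B^2\}\le M\le Cn^{3/2}$, and reading the input suffices for $M\ge Cn^{3/2}$. With $n^{O(\log n)}$ calls, reading the input suffices already for $M\ge Cn$.

## 1 Introduction

A program that has no room in its cache for an intermediate value can move the value to slow memory, or it can discard the value and compute it again later. Dynamic Programming (DP) faces this choice in a strong form, because its tables are much larger than its inputs.

De Stefani and Gupta [8] studied the choice for CYK and related DP algorithms. Without recomputation, these algorithms need $\Theta(n^3/(B\sqrt M))$ I/O operations for caches of size up to a small multiple of $n^2$. With recomputation, the same bound holds up to a small multiple of $n$. For $M\ge 2n$ they give a schedule, of exponential length, that executes only $O(n/B)$ I/O operations.

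Their lower bounds concern a fixed Computational Directed Acyclic Graph (CDAG) in which all $\Theta(n^3)$ splits are evaluated. A parser, however, need only combine entries that are present in its table, and for an unambiguous grammar there are only $O(n^2)$ such combinations. This work determines how much I/O unambiguity can save when the combining operation is a black box. The answer, up to a factor $n^{o(1)}$, is that polynomially much recomputation replaces $\sqrt M$ by $M$ and achieves no more, for caches between $n$ and $n^{3/2}$.

A pebbling argument cannot give this lower bound. Each entry of an unambiguous table has a derivation with $O(n)$ nodes, so a schedule that knows the CDAG can recompute everything in polynomial time with a linear cache. The cost lies in finding out which combinations succeed, and in finding it out again after it has been forgotten.

**Previous and related work:** The red-blue pebble game and the division of a schedule into segments are due to Hong and Kung [15]. Block transfers were added by Aggarwal and Vitter [1]. Unambiguous grammars are parsed in quadratic time and space by the algorithms of Kasami and Torii [17] and Earley [11]. Inaba [16] recently obtained subquadratic expected time on random words. Rytter [22] exploited the uniqueness of derivations for parallel recognition. Our two unambiguity conditions follow Okhotin [21].

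Superpolynomial time-space trade-offs, obtained by multiplying a loss over many levels, are known for pebbling [18, 23] and for graph connectivity on jumping automata [12]. Bounds for pebbling need not survive when stored values can be encoded [7, 20].

Our lower bound borrows several ideas.

- The union bound over memory states is that of Borodin and Cook [5]. Dinur [9] applies this method to collision search.
- Random labels are used as by Dwork, Naor and Wee [10].
- Alternating joins and filters to force the use of memory is the principle behind Equihash [4], which builds on Wagner's algorithm [24].

Our upper bound uses a division into heavy and light lists in the style of [2], and the dyadic schedule of on-line multiplication [13].

**Summary of results:** The main result is the lower bound of Theorem 8. It is unconditional and applies to all algorithms that access the combining operation as an oracle. Theorems 9 and 10 give the matching algorithms. Theorem 3 shows that a schedule that fills the whole table cannot attain their bounds without recomputation.

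The table summarizes the I/O cost for $s=\lfloor\log^2n\rfloor$, $B^2\le M$ and fixed $\varepsilon>0$. Upper bounds hold for every fixed grammar, and lower bounds for a particular one.

| | $Cn\le M\le n^{3/2-\varepsilon}$ | $Cn^{3/2}\le M\le n^2/128$ |
|---|---|---|
| pebbling all combinations, no recomputation | $\Omega(n^2/B)$ | $\Omega(n^2/B)$ |
| between $Cn^2\log n$ and $n^{o(\log n)}$ calls allowed | $n^{3\pm o(1)}/(MB)$ | $O(n/B)$ |
| $n^{C\log n}$ calls allowed | $O(n/B)$ | $O(n/B)$ |

The upper bounds cover ordinary recognition for unambiguous grammars. The lower bound does not: in the hard instances it is the oracle that removes the ambiguity and hides the derivations.

## 2 Preliminaries

Logarithms are binary, and $[m]=\{0,\dots,m-1\}$. Fix a grammar in Chomsky normal form with start variable $T$. Constants in $O(\cdot)$ may depend on the grammar.

A *triple* $(A,i,j)$ consists of a variable and a span $0\le i<j\le n$. Its *length* is $j-i$. An *application* $(\rho,i,k,j)$ consists of a rule $\rho:A\to A'A''$ and positions $i<k<j$. Its *operands* are $(A',i,k)$ and $(A'',k,j)$, and its *result* is $(A,i,j)$.

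An *instance* consists of a string $w_1\dots w_n$ and a function
$$\mathrm{COMBINE}(\rho,i,k,j,\alpha,\beta)\in\{0,1\}^s\cup\{\bot\},\qquad \alpha,\beta\in\{0,1\}^s .$$
The *items* of the instance, and their *values*, are defined by induction on length.

- If $A\to w_i$ is a rule, then $(A,i-1,i)$ is an item with value $0$.
- Suppose the operands of an application are items with values $\alpha,\beta$, and COMBINE returns $\gamma\ne\bot$ on these arguments. Then the application *succeeds*, and its result is an item with value $\gamma$.

The task is to decide whether $(T,0,n)$ is an item.

**Unambiguous instances:** Two items that are the operands of some application form a *pair*. The length of a pair is the sum of their lengths. To *evaluate* a pair is to call COMBINE on it for every rule with the matching right-hand side. An instance is *unambiguous* if:

- **(U1)** for every right-hand side and every span, there is at most one pair;
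- **(U2)** every triple is the result of at most one successful application.

By (U2), values are well defined and no aggregation is needed. By (U1), there are $O(n\ell)$ pairs of length at most $\ell$. For an unambiguous grammar without useless variables, every instance is unambiguous.

**I/O model:** The cache consists of $M$ words of $s\ge\log n$ bits and includes all registers and control state. The slow memory is unbounded and initially holds the string. A *step* is either a call to COMBINE or an I/O operation, which transfers up to $B\le M$ consecutive words.

The next step is an arbitrary function of the cache contents and fresh random bits. The new cache contents are an arbitrary function of these and of the answer or data received. An algorithm must be correct with probability at least $2/3$ on every unambiguous instance. Bounds on calls and I/O operations are worst-case over such instances and over the random bits. Our upper bounds are deterministic word-RAM programs.

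## 3 Construction of the hard instances

Fix $0<\varepsilon<1/2$ and put
$$\delta=\varepsilon/13,\qquad t=2\lceil 3/\delta\rceil .$$
Throughout this section and Section 4.2, $n$ is sufficiently large in terms of $\varepsilon$, and $n\le M\le n^{3/2-\varepsilon}$. Let $q,m,d$ be the powers of two with
$$\frac{n^\delta}{2}<q\le n^\delta,\qquad \frac{n}{2q^2}<m\le\frac n{q^2},\qquad q^5M\le md<2q^5M .$$
Put $D=m/d$, $N=mD$ and $h=\lfloor\log q/\log t\rfloor$. We have $q^7\le d<4n^{1/2-6\delta}$, hence $d^2\le m$ and $d\le D$. Moreover,
$$N\ge q^5M\qquad\text{and}\qquad N=\frac{m^3}{md}>\frac{n^3}{16\,q^{11}M}.\tag{1}$$

The construction uses permutations that scatter almost every point away from any small set.

**Lemma 1** (Proof in Appendix A.1). *There are permutations $\pi_{a,b}$ of $[m]$, for $a\in[D]$ and $b\in[d]$, with the following property. For every $K\subseteq[m]$ with $|K|\le m/q^2$, fewer than $m$ elements $(k,a)\in[m]\times[D]$ satisfy*
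$$|\{b:\pi_{a,b}(k)\in K\}|>d/q .$$

We fix such permutations.

**Tables:** A *table* has $N$ *slots*, indexed by $[m]\times[D]$. Take a complete $t$-ary tree of height $h$, which has at most $2q$ vertices.

- A leaf $v$ carries one *source* table $Y_v$.
- An inner vertex $v$ carries a source table $X_{v,0}$ and *derived* tables $X_{v,1},\dots,X_{v,t}$. We write $Y_v=X_{v,t}$.

Let $u$ be the $r$-th child of $v$. The *candidates* for $X_{v,r}$ are the elements $(k,a,b)$ of $[m]\times[D]\times[d]$. Such a candidate has

- *left slot* $(k,a)$ in $X_{v,r-1}$,
- *right slot* $(k,b)$ in $Y_u$,
- *target* $(\pi_{a,b}(k),a)$ in $X_{v,r}$.

Every slot of a derived table is the target of exactly $d$ candidates. One of them is designated its *winner*. In addition, at most one slot of $Y_{\rm root}$ is *marked*.

The winners will be secret. To fill a slot, an algorithm has to try candidates until it meets the winner. It cannot do so efficiently from the cache, which is smaller than the set of $md$ right slots by a factor of at least $q^5$.

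**Embedding in a fixed grammar:** Let $G_0$ have the single terminal $\#$ and the rules
$$E\to\#,\qquad U\to\#\mid UE,\qquad T\to ZU,$$
$$A\to UE\quad(A\in\{L_0,L_1,R_0,R_1\}),$$
$$A\to L_iR_j\quad(A\in\{L_0,R_0,Z\},\ i,j\in\{0,1\}).$$

**Lemma 2.** *For $G_0$ and the string $\#^n$, the following can be fixed independently of the winners and the mark:*

- *for each slot, a set of triples of length at least $2$, called its* funnel, *with different funnels disjoint;*
- *for each candidate, its own application, whose operands lie in the funnels of its left and right slots;*
- *for each slot of $Y_{\rm root}$, its own application, which has an operand in the funnel of that slot;*
- *a set $\mathcal A_0$ of other applications.*

*Given winners and at most one mark, let $\mathcal A$ consist of $\mathcal A_0$ and the applications of the winners and of the marked slot. Then:*

*(a) If an application on two items succeeds exactly when it lies in $\mathcal A$, then the instance is unambiguous, and $(T,0,n)$ is an item if and only if a slot is marked.*

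*(b) If an application in $\mathcal A$ has its result in the funnel of a slot of a derived table, then it has an operand in the same funnel or is the application of that slot's winner.*

*Proof.* We build an ordered full binary tree, the *layout*, with leaves $1,\dots,z$. A node with leaves $p+1,\dots,p'$ owns the spans
$$(2pm+x,\ 2p'm+y),\qquad (x,y)\in[m]^2 .$$
We call $(x,y)$ the *address* of the span and regard it as a string of $2\log m$ bits. Different nodes own disjoint sets of spans, all of length greater than $m$.

A left child uses the variable $L_0$, a right child uses $R_0$, and the root uses $Z$. A leaf may also use $L_1$ or $R_1$, according to its side.

All applications of $U\to UE$ and $T\to ZU$ belong to $\mathcal A_0$. Every span therefore carries a $U$-item, and a leaf can be given any prescribed set of items by putting applications of $A\to UE$ into $\mathcal A_0$. Items of an inner node will be produced only from items of its two children. No other applications are used.

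Suppose an $L$-item ends where an $R$-item begins. The first belongs to a left child with some last leaf $p$, and the second to a right child with first leaf $p+1$. Both nodes are then children of the lowest common ancestor of these two leaves. The right-hand side $UE$ satisfies (U1) because $E$-items have length one, and $ZU$ will satisfy it because there will be at most one $Z$-item. It therefore suffices to check (U1) and (U2) separately at each inner node.

*Moves.* Let $g$ be a node. Let $\varphi$ be a map, defined on a fixed set of addresses, that changes at most one fixed bit. Suppose this bit belongs to $y$, and write $\bar y$ for $y$ with the bit flipped.

Make $g$ the left child of a new node. Its right child is a leaf with $R_0$-items at all addresses $(y,y)$ and $R_1$-items at all addresses $(y,\bar y)$. For each address in the domain of $\varphi$, put into $\mathcal A_0$ the application that leads from it to its image.

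Condition (U1) holds, because the right end of an $R_j$-item determines its left end. Condition (U2) holds if $\varphi$ is injective on the addresses that carry items. A bit of $x$ is treated symmetrically.

*Routes.* Suppose we are given disjoint *classes* of $2^\nu$ addresses each, such that each class carries at most one item, and a distinct destination for each class. Then $O(\log m)$ moves bring all addresses of each class to its destination, and addresses of different classes never meet.

To see this, recall Beneš's theorem [3]: every permutation of $\{0,1\}^p$ is a composition of $2p-1$ permutations, each of which changes only one fixed coordinate. First apply a permutation that maps each class onto a set of addresses differing only in the last $\nu$ bits. Then set these bits to zero, one at a time. Finally apply a permutation that leads to the destinations. Each move is restricted to the current images of the classes, and it is injective on items.

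*Tables.* Every table starts at some node, with one class for each slot. A source table starts at a new leaf, with singleton classes that each carry an item.

To build $X_{v,r}$, write each $k\in[m]$ as $k_1D+k_2$ with $k_1\in[d]$ and $k_2\in[D]$.

- Route slot $(k,a)$ of $X_{v,r-1}$ to the address $(k_1D+a,\ k)$.
- Route slot $(k,b)$ of $Y_u$, for $b<d$ only, to the address $(k,\ k_2d+b)$.

Make the two resulting nodes the left and right children of a new node. Its pairs correspond exactly to the candidates. Candidate $(k,a,b)$ has the address $(k_1D+a,\ k_2d+b)$, which determines the candidate, so (U1) and (U2) hold.

This defines the application of each candidate. The table $X_{v,r}$ starts at the new node. The class of a slot consists of the addresses of the $d$ candidates that target it, and exactly one of these addresses carries an item.

*The root.* Route the slots of $Y_{\rm root}$ to distinct addresses and add an identity move. The applications of this move are the applications of the slots, and they are left out of $\mathcal A_0$. At most one item survives. Further moves set all address bits to zero. The root of the layout thus carries the single item $(Z,0,2zm)$ if a slot is marked, and no item otherwise.

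There are $O(tq)$ tables, so $z=O(tq\log n)$ and $(2z+1)m\le q^2m\le n$. The layout fits in the string, and the rule $T\to ZU$ gives (a).

The funnel of a slot consists of the triples of its class together with their images along its route, if it is routed. Different classes never meet, which gives disjointness and (b). ∎

**The random instance:** Choose all winners independently and uniformly. Give every triple of length at least $2$ an independent uniform *label* in $\{0,1\}^s$. Triples of length one have label $0$.

COMBINE returns the label of the result if the application lies in $\mathcal A$ and $\alpha,\beta$ are the labels of its operands. Otherwise it returns $\bot$. The value of each item is then its label, and Lemma 2(a) applies.

## 4 I/O analysis

### 4.1 I/O lower bound without recomputation

We begin with the red-blue pebble game. Values are indivisible, and a pair can be evaluated only while both of its items are in the cache.

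**Theorem 3.** *There is a fixed grammar with the following property. For every $n$ divisible by $8$, it has an unambiguous instance on which any schedule that evaluates all pairs and computes each item once executes at least $(n^2/64-M)/B$ I/O operations.*

*Proof.* Take the rules
$$E\to\#,\quad P\to\#\mid PE,\quad P'\to\#\mid EP',\quad H\to PE,\quad H'\to EP',\quad T\to HP'\mid PH',$$
and put $p=n/2$. Applications that produce $P$ or $P'$ always succeed. Those that produce $H$ or $H'$ succeed exactly on spans of length $p$. Those that produce $T$ fail. The instance is unambiguous.

Write $H_i=(H,i,i+p)$ for $0\le i<p/2$, and $H'_j=(H',j,j+p)$ for $p/2\le j<p$. Consider the first moment at which $p/4$ items of one of these two families have been computed.

- If $H_i$ has been computed and $H'_j$ has not, then $(P,i,j)$ has been computed and is still needed for its pair with $H'_j$.
- If $H'_j$ has been computed and $H_i$ has not, then $(P',i+p,j+p)$ has been computed and is still needed for its pair with $H_i$.

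At least $(p/4)^2=n^2/64$ computed values are therefore still needed. All but $M$ of them must be read later. ∎

### 4.2 I/O lower bound with recomputation

Assume $\log n\le s\le\log^2n$. Consider an algorithm for $G_0$ that makes at most $W\le2^s$ calls and executes at most $Q\le n^3$ I/O operations. Fix its random bits, and run it on the random instance with no mark. Put
$$S=4Ms,\qquad \Delta=qM .$$
Divide the execution into at most $2QB/M+1$ *segments*, each with at most $\lfloor M/B\rfloor$ I/O operations. An *interval* is a sequence of consecutive steps inside one segment.

A call *presents* a triple if the triple is one of its operands and the corresponding argument is its label. For a given sequence of steps, we say that

- a slot is *used* if a triple of its funnel is presented;
- a candidate is *tested* if its application is called with both operands presented;
- a triple of length at least $2$ is *guessed* if it is presented before any call of the sequence that has this triple as its result has returned a value other than $\bot$.

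Both slots of a tested candidate are used. One probabilistic lemma controls both the winners and the labels.

**Lemma 4** (Proof in Appendix A.2). *Finitely many secrets are drawn independently, each uniformly from a set of size $g\ge2$. A player may adaptively have a secret revealed, or may test whether a secret that it does not yet know equals a given element. With probability at least $1-2^{-S}$, the following holds at all times: if $p$ distinct tests have been made, then at most $5p/g+S$ of them were positive.*

The next lemma says that an interval gains little from what the algorithm remembers or reads.

**Lemma 5.** *With probability at least $1-2^{-Ms}$, the following holds for every interval, every derived table and every $K\subseteq[m]$. If the interval tests $p$ distinct candidates for that table with target in $K\times[D]$, then it uses at most $5p/d+3S$ of the table's slots in $K\times[D]$.*

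*Proof.* A *script* consists of a step number at most $W+Q$, a cache content, and a string of $M$ words. To *run* a script, start the algorithm at that step with that cache content. Answer calls by COMBINE, ignore writes, and answer reads with successive words of the string, padded with zeros. Stop before exceeding $W$ calls or step number $W+Q$.

Every interval is an initial part of the run of some script. The set of scripts does not depend on the instance, and it has at most $(W+Q+1)2^{2Ms}$ elements. Fix one script.

First condition on the winners and regard the labels as secrets, with $g=2^s$. A player can simulate a call by testing the operand labels that it does not yet know. If both arguments are correct and the application lies in $\mathcal A$, the player has the label of the result revealed. The positive tests correspond exactly to the guessed triples, and there are at most $2W$ tests. By Lemma 4, except with probability $2^{-S}$, at most $10+S\le2S$ triples are guessed.

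Next fix a table and a set $K$. Condition on the labels and on all winners other than those of the table's slots in $K\times[D]$. Regard these remaining winners as secrets, with $g=d$. The answer to a call depends on them only when the call tests a candidate that targets such a slot. By Lemma 4, except with probability $2^{-S}$, every initial part of the run that tests $p$ such candidates tests at most $5p/d+S$ such winners.

Now consider a used slot of the table, and the first call that presents a triple of its funnel. If that triple is not guessed, an earlier call returned its label. The earlier call presented both of its operands, so neither operand lies in the funnel. By Lemma 2(b), that call tested the winner of the slot.

Thus every used slot has a guessed triple in its funnel or a tested winner. Since funnels are disjoint, the stated bound follows.

For each script we have excluded at most $1+n2^m$ events. As $m\le M$ and $s\ge\log n$, the total number of excluded events is at most
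$$(2^s+n^3+1)\,2^{2Ms}\,(1+n2^m)\le2^{3Ms}.$$
Each has probability at most $2^{-4Ms}$. ∎

Call the instance *typical* if the conclusion of Lemma 5 holds. On a typical instance, progress at a vertex requires $q$ times as much progress at one of its children.

**Lemma 6.** *Let the instance be typical, and let $v$ be an inner vertex. An interval that uses at least $\Delta$ slots of $Y_v$ uses at least $q\Delta$ slots of $Y_u$ for some child $u$ of $v$.*

*Proof.* Suppose the interval uses fewer than $q\Delta$ slots of $Y_u$ for every child $u$. For $1\le r\le t$, let $K_r$ be the set of those $k$ for which more than $d/q$ slots $(k,b)$ of the $r$-th child's table $Y_u$ are used. Then
$$|K_r|\le \frac{q^2\Delta}{d}=\frac{q^3M}{d}\le \frac m{q^2}.$$
Let $x_r$ be the number of used slots of $X_{v,r}$. For $r<t$, let $y_r$ be the number of these that lie in $K_{r+1}\times[D]$.

A used slot $(k,a)$ of $X_{v,r}$ is the left slot of at most $d$ tested candidates, and of at most $d/q$ if $k\notin K_{r+1}$. Lemma 5 with $K=[m]$ gives
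$$x_{r+1}\le5y_r+5x_r/q+3S.\tag{2}$$

Let $1\le r<t$. By Lemma 1, at most $(d/q)x_{r-1}+dm$ tested candidates for $X_{v,r}$ have their target in $K_{r+1}\times[D]$. Lemma 5 with $K=K_{r+1}$ gives
$$y_r\le5x_{r-1}/q+5m+3S\le5x_{r-1}/q+4S.\tag{3}$$

Combining (2) and (3), for $1\le r<t$,
$$x_{r+1}\le\frac{30}{q}\max\{x_{r-1},x_r\}+23S .$$
Since $x_0,x_1\le N$ and $30/q\le1/2$, induction yields
$$x_r\le(30/q)^{\lfloor r/2\rfloor}N+46S .$$
We have $t/2\ge3/\delta$ and $N\le n^2$. Hence
$$x_t\le1+46S\le 1+184M\log^2n<\Delta,$$
contrary to the hypothesis. ∎

**Lemma 7.** *Let the instance be typical, and let $v$ have height $j$. An interval that uses at least $\Delta$ slots of $Y_v$ contains at least $(q/2)^j$ calls.*

*Proof.* The claim is clear for $j=0$. For $j>0$, take the child $u$ given by Lemma 6. Scan the interval, and close a piece as soon as that piece has used at least $\Delta$ slots of $Y_u$.

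A call presents at most two triples, so a closed piece uses at most $\Delta+1\le2\Delta$ such slots. The remainder uses fewer than $\Delta$. There are therefore more than $(q-1)/2$ closed pieces, and hence at least $q/2$. Each piece is an interval to which the induction hypothesis applies. ∎

**Theorem 8.** *For every $0<\varepsilon<1/2$ there is $c>0$ such that the following holds for all sufficiently large $n$. Let $\log n\le s\le\log^2n$ and $B\le M\le n^{3/2-\varepsilon}$. Suppose a randomized algorithm solves every unambiguous instance of $G_0$ of length $n$ with probability at least $2/3$, and makes at most*
$$\min\{2^s,\ n^{c\log n}\}$$
*calls to COMBINE. Then its worst-case number of I/O operations satisfies*
$$Q\ \ge\ \frac{n^{3-\varepsilon}}{B\max\{M,n\}} .$$

*Proof.* By enlarging the cache we may assume $M\ge n$. We may also assume $Q\le n^3$. Put $c=\delta^2/(2\log t)$, so that $(q/2)^h>n^{c\log n}$ for large $n$.

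By Lemma 7, on a typical unmarked instance every segment uses fewer than $\Delta$ slots of $Y_{\rm root}$. Suppose that
$$(2QB/M+1)\,\Delta\le N/10 .$$
Then the whole execution uses at most $N/10$ of these slots.

Choose a slot of $Y_{\rm root}$ uniformly and independently, and mark it. This changes COMBINE only on calls that present a triple of that slot's funnel. If the slot was not used, the execution is therefore unchanged.

Averaging over the random bits, the acceptance probabilities on the unmarked and the marked random instance differ by at most $1/10+2^{-Ms}$. By Lemma 2(a), correctness requires a difference of at least $1/3$. This is a contradiction.

Hence $(2QB/M+1)\,qM>N/10$. By (1),
$$QB>\frac N{20q}-\frac M2\ge\frac N{40q}>\frac{n^3}{640\,q^{12}M}\ge\frac{n^{3-\varepsilon}}{M}.\qquad∎$$

### 4.3 I/O upper bound

**Theorem 9.** *For every fixed grammar there is a constant $C$ with the following property. Unambiguous instances can be solved deterministically with $O(n^2\log n)$ calls and $O(n^2\log^2n)$ time, using*

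*(i) $O\!\left(\dfrac{n^3\log n}{MB}\right)$ I/O operations if $\max\{Cn,B^2\}\le M\le Cn^{3/2}$;*

*(ii) $O(\lceil n/B\rceil)$ I/O operations if $M\ge Cn^{3/2}$.*

*Proof.* We first prove (i). In this proof, $d=\lfloor M/(Cn)\rfloor$.

We use external sorting [1] and an external priority queue [6]. On $p$ records or operations, both take $O(p\log p)$ time and $O(1+(p/B)\lceil\log_{M/B}p\rceil)$ I/O operations. Here $p=O(n^2)$ and $M/B\ge\sqrt n$, so the I/O cost is $O(1+p/B)$.

For each right-hand side $A'A''$ and position $k$, the items $(A',\cdot,k)$ form a *list*, and the items $(A'',k,\cdot)$ form the *opposite* list. There are $O(n)$ lists, and each item lies in $O(1)$ of them. The $d$ shortest items of a list form its *head*, and the others form its *tail*. The items of a list have distinct lengths, so a tail item has length greater than $d$.

The algorithm works in phases $\ell=1,2,4,\dots$, for $\ell<n$. Items of length at most $\ell$ are *old*, and those of length in $(\ell,2\ell]$ are *new*. At the start of a phase:

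- The cache holds the input, the number of old items of each list, and the old items of each head in order of length.
- For each power of two $\sigma\le\ell$, the slow memory holds a file $F_\sigma$. Whenever two opposite tails both contain items of length at most $\sigma$, these items are stored together in $F_\sigma$.

This state is trivial to set up for $\ell=1$. Each record of $F_\sigma$ takes part in more than $d$ pairs of length at most $2\sigma$. Hence $|F_\sigma|=O(n\sigma/d)$.

*Recomputing old items.* Assign a pair to its left item if its right item lies in the head of the corresponding list. Otherwise, assign it to its right item if its left item lies in the head. The remaining pairs consist of two tail items.

The procedure $\mathrm{Replay}(\sigma)$ is a depth-first search. On visiting an item, it evaluates the pairs of length at most $\sigma$ assigned to that item, and visits their results. The other operands of these pairs are in the cache. The search starts from the items of length one, and from the results of the unassigned pairs of length at most $\sigma$. The latter are found in one scan of $F_\sigma$.

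By (U2) and induction on length, each item of length at most $\sigma$ is visited exactly once. The cost is $O(n\sigma)$ time, $O(n)$ words of stack and buffers, and one scan of $F_\sigma$.

*Enumerating new items.* For a new item $x$, the procedure $\mathrm{Grow}(x)$ reports $x$ and then does the following for each list containing $x$.

1. If the opposite list has more than $d$ old items, it inserts a record of $x$ and its list into a priority queue, with the length $|x|$ as key.
2. It evaluates the pairs of length at most $2\ell$ between $x$ and the old items of the opposite head, and applies Grow to their results.

The enumeration begins with $\mathrm{Replay}(\ell)$, extended so that it also evaluates the pairs of two old items whose length exceeds $\ell$. Their results are passed to Grow.

Stages $\tau=\ell+1,\dots,2\ell-1$ follow. Stage $\tau$ moves the records with key $\tau$ from the queue to the end of a log. Then, for each power of two $\sigma$ that divides $\tau$ and satisfies $2\sigma>d$, it performs a *join*. The join evaluates all pairs of length at most $2\ell$ between

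- a logged record with key in $(\tau-\sigma,\tau]$, and
- an item of the opposite tail with length in $(\sigma,2\sigma]$.

The results, which have length greater than $\tau$, are passed to Grow. Note that $2\sigma\le\ell$.

We claim that each new item $z$ is passed to Grow exactly once, and before stage $|z|$. Its pair cannot consist of two new items. If both items are old, the pair is handled at the beginning. If the pair consists of a new item $x$ and an old head item, it is handled by $\mathrm{Grow}(x)$, and induction on length applies.

Otherwise the pair consists of a new item $x$ and an old tail item $y$. Let $\sigma$ be the power of two with $\sigma<|y|\le2\sigma$, and let $\tau$ be the least multiple of $\sigma$ with $\tau\ge|x|$. Then $2\sigma>d$ and $\ell<\tau<|z|$. By induction, $x$ is in the log at stage $\tau$. The pair is handled by this join and by no other, which proves the claim.

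*Executing a join.* The relevant records form a suffix of the log. Sort a copy of them by list, and keep in the cache every group of at most $d$ records. Then run $\mathrm{Replay}(2\sigma)$.

When a relevant tail item appears and its opposite group has at most $d$ records, evaluate its pairs at once. Otherwise write the item to a scratch file. Afterwards, sort the scratch file by list and scan it together with the large groups. Each group occupies $O(n)$ words.

*Cost.* Each queue record accounts for more than $d$ pairs of length at most $3\ell$, and different queue records account for different pairs. The same is true of scratch records. A phase therefore creates $O(n\ell/d)$ records of each kind.

For a fixed $\sigma$ there are at most $\ell/\sigma$ joins. Together they sort the log once, in pieces, and their replays take $O(n\ell)$ time and scan $O(n\ell/d)$ records. Partial blocks add $O(1)$ I/O operations per join. This is absorbed, since $n\sigma/(dB)>n/(2B)=\Omega(1)$. A phase with $2\ell\le d$ meets no tail item and needs no I/O.

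The enumeration thus takes $O(n\ell\log n)$ calls, $O(n\ell\log^2n)$ time and $O(n\ell\log n/(dB))$ I/O operations.

To finish the phase, enumerate the old and new items twice. The first enumeration builds the next counters and heads in a second copy, using a heap of size $d$ for each list. The second writes the records of $F_{2\ell}$, which are then sorted.

Apart from the sorter and the queue, the cache holds $O(nd)$ words, which is at most $M/2$ for large $C$. All items are reported, so we learn whether $(T,0,n)$ is one. Summing over $\ell$ proves (i).

For (ii), take $d=\lceil\sqrt n\,\rceil$. All files together have $O(n^2/d)$ records, so the whole computation fits in $O(n^{3/2})$ words. ∎

### 4.4 On the tightness of the bounds

Theorem 9(i) shows that the I/O bound of Theorem 8 is optimal up to the factor $n^{\varepsilon}\log n$. Since $\varepsilon$ can be taken arbitrarily small, this gives the entry $n^{3\pm o(1)}/(MB)$ in the table of Section 1. For $M<Cn$ and $B=1$, ordinary chart parsing takes $O(n^2)$ steps and so also matches Theorem 8 up to $O(n^\varepsilon)$.

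Theorem 9(ii) shows that the exponent $3/2$ in the range of $M$ cannot be raised. The transition is abrupt. Take $M=n^\mu$, $B=1$, $s=\lfloor\log^2n\rfloor$ and polynomially many calls. As $\mu$ increases to $3/2$, the optimal I/O exponent decreases to $3/2$. For every $\mu>3/2$, it is at most $1$.

Finally, the bound $n^{c\log n}$ on the number of calls is optimal up to the constant $c$.

**Theorem 10** (Proof in Appendix A.3). *For every fixed grammar there is a constant $C$ such that, for $M\ge Cn$, unambiguous instances can be solved in $n^{O(\log n)}$ time with $O(\lceil n/B\rceil)$ I/O operations.*

Theorems 8 and 10 also give a time-space trade-off. Let $s=\lfloor\log^2n\rfloor$, and limit the *total* memory to any size between $Cn$ and $n^{3/2-\varepsilon}$ words. Then the number of calls needed for $G_0$ is $n^{\Theta(\log n)}$.

## 5 Conclusion

With a black-box combining operation, unambiguity lowers the I/O cost of the CYK recurrence from $n^3/(B\sqrt M)$ to about $n^3/(BM)$ for caches between $n$ and $n^{3/2}$. A logarithmic factor of recomputation achieves this bound. When values are too long to be guessed, any further polynomial saving requires $n^{\Omega(\log n)}$ calls, however the data are encoded.

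Three questions remain. The first is to close the factor $n^{o(1)}$ between the bounds. The second is whether the limit of $2^s$ calls in Theorem 8 can be removed. The third concerns Boolean recognition for a fixed unambiguous grammar. Nothing is hidden there from a cache that holds the input, and Theorem 8 shows only that a substantially better algorithm cannot extend to arbitrary unambiguous instances.

## A Additional proofs

### A.1 Proof of Lemma 1

Choose the permutations independently and uniformly. If the property fails, there are a set $K$, a choice of $m$ elements $(k,a)$, and $d/q$ indices $b$ for each of them, such that all the $md/q$ values $\pi_{a,b}(k)$ lie in $K$.

A uniform permutation maps $p$ given points into $K$ with probability at most $(|K|/m)^p\le q^{-2p}$. The failure probability is therefore at most
$$2^mN^m\binom{d}{d/q}^{m}q^{-2md/q}\le\Big(2m^2\,(e/q)^{d/q}\Big)^m .$$
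This is less than $1$, because $d/q\ge q^6$ and $q>n^\delta/2$. ∎

### A.2 Proof of Lemma 4

We may assume that no test is repeated. Call a test *early* if fewer than $g/2$ tests of the same secret precede it. A positive test that is not early accounts for more than $g/2$ tests of its secret, so there are at most $2p/g$ such tests.

Given the history, an unknown secret is uniform on the elements not yet excluded. An early test is therefore positive with probability at most $2/g$. Let $f_p$ be the number of positive early tests among the first $p$ tests. Then
$$2^{f_p}(1+2/g)^{-p}$$
is a nonnegative supermartingale with initial value $1$. By the maximal inequality [14], it ever reaches $2^S$ with probability at most $2^{-S}$.

Outside this event, $f_p\le p\log(1+2/g)+S\le3p/g+S$ for all $p$. Adding the two counts proves the lemma. ∎

### A.3 Proof of Theorem 10

We use a halving recursion in the spirit of [19]. The procedure $\mathrm{List}(\ell)$ reports every item of length at most $\ell$, together with its value. The case $\ell=1$ is immediate.

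For $\ell>1$, assign each pair to its longer item, and to the left one in case of a tie. Search depth-first from the items of length one. At an item $x$, there are $O(n)$ triples that could form with $x$ a pair of length at most $\ell$ assigned to $x$. Each has length at most $\ell/2$.

For each such triple, run $\mathrm{List}(\lfloor\ell/2\rfloor)$ to learn whether it is an item and, if so, its value. If it is an item, evaluate the pair and visit the results.

By (U2), every item is visited once. One invocation therefore makes $O(n^3)$ recursive invocations, and the total time is $n^{O(\log n)}$. The search stack of $\mathrm{List}(\ell)$ has at most $\ell$ frames of $O(1)$ words. The input and all the stacks fit in $O(n+n/2+\cdots)=O(n)$ words. ∎
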